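\documentclass{article}

\usepackage[numbers, compress, sort]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\caln}{\mathcal{N}}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{Differentially Private Exact Posterior Sampling\\ on Datasets without Influential Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  General-purpose differentially private (DP) samplers reach the exact Bayesian
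  posterior under worst-case bounds on the likelihood, and clip or change the
  likelihood when those bounds fail. We show that a condition on the observed
  dataset is enough. We present DP-Trim, an algorithm that is
  \((\epsilon, \delta)\)-DP on all datasets, and returns exact posterior draws
  with probability one whenever the log-likelihood ratio of each observed row
  satisfies one exponential moment bound under the observed posterior. It applies
  to every model with a proper prior and a positive likelihood that has finite
  prior moments, with no smoothness, log-concavity or dimension assumptions.
  As the number of draws grows and the moment bound tightens in proportion, its
  privacy bounds approach those of a Gaussian mechanism, with a constant that
  cannot be improved in general. DP-Trim is a reduction to non-private inference:
  it needs polynomially many marginal likelihoods of reweighted data and a
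  posterior sampler, and its privacy relies on their accuracy. We also prove a lower
  bound for approximate samplers in every such model with i.i.d.\ data.
\end{abstract}

\section{Introduction}

Bayesian inference is often applied to data about individuals, and differential
privacy (DP)~\cite{DMN06} is the usual way of ensuring that the results do not
expose them. Ideally, privacy would leave the inference unchanged, and a DP
algorithm would return draws from the exact posterior. In this paper, we show
that this is possible on every dataset where no single row has a large influence
on the posterior. The model only needs a proper prior and a positive likelihood
with finite prior moments.

We measure influence through the log-likelihood ratio
\(r_{x}(\theta, \theta') = \ln\frac{p(x\mid\theta')}{p(x\mid\theta)}\).
Our condition on a dataset \(X\) is
\begin{equation}\label{condition}
  \ln \E \exp\big(\alpha\, r_{x}(\theta, \theta')\big) \leq L
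  \quad \text{for every row } x\in X,
\end{equation}
where \(\theta\) and \(\theta'\) are independent draws from the posterior given
\(X\). The condition says nothing about rows that were not observed, and does
not depend on the parametrisation. For small \(\alpha\), its left side is close
to \(\alpha^{2}\) times the posterior variance of \(\ln p(x\mid\theta)\).

Posterior sampling is known to be DP under assumptions that hold uniformly over
datasets. These include bounded log-likelihoods~\cite{WFS15, DNZ17}, Lipschitz
log-likelihoods with strongly log-concave posteriors~\cite{MAS16, GLL22}, and,
most recently, uniform exponential moment bounds~\cite{ZL26}. When the posterior
is not DP, no DP algorithm can be exact on all datasets~\cite{BJR25}, and one
response is to change the likelihood~\cite{SWH22, JGH23}. DP Markov chain Monte
Carlo (MCMC) algorithms with an acceptance test~\cite{YE19, HJD19, RKH21} instead
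bound or clip \(r_{x}\) and randomise the test. The DP Hamiltonian Monte Carlo
(DP-HMC) algorithm of \citet{RKH21} is proved to converge to the posterior if no
ratio is ever clipped, but its privacy bounds grow with every iteration. Its
authors found that it needs loose privacy bounds or very large datasets, and that
it deteriorates quickly with dimension. This leaves open how much of the cost is
inherent in exact inference.

Condition~\eqref{condition} is a form of per-instance privacy~\cite{Wan19}.
For general algorithms, such conditions cannot be turned into DP~\cite{NRS07}:
a majority vote won by two votes is unchanged by deleting any one row, but
substituting two rows reverses it. The general remedies need a private bound on
the local privacy loss, including that of unobserved rows~\cite{DL09, RZW23}, or
indistinguishable outputs on all subsets that omit about
\(\ln(1/\delta)/\epsilon\) rows, together with a search through those
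subsets~\cite{GKK23}.

Our work builds on the estimators of \citet{BHS23} for means and covariances, and
of \citet{BHH24} for least squares. From them we take the design of filtering
outliers at a sequence of thresholds, testing that few rows were removed, and
averaging the filtered sets into weights. Their analyses use the linear algebra of
those problems. Our main contribution is a proof that convexity of the log
marginal likelihood in the row weights, which holds in every model, is enough to
make a filter of this kind work. The resulting algorithm, DP-Trim, is
\((\epsilon, \delta)\)-DP as long as its non-private computations are accurate,
and releases \(N\) exact draws whenever \eqref{condition} holds with
\(L = \ln(2/\delta)/N\) and an order \(\alpha = O(1 + \ln(2/\delta)/\epsilon)\)
(Theorem~\ref{main_theorem}). For large \(N\), we find the best possible constant
for a guarantee of this form (Theorems~\ref{sharp_theorem}
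and~\ref{converse_theorem}).

\section{Background}

This section collects the material needed for DP-Trim.
Section~\ref{dp_section} recalls DP, and Section~\ref{influence_section} defines
weighted posteriors and influence. Section~\ref{convexity_section} proves the
three convexity lemmas on which our main theorems rest.

\subsection{Differential Privacy}\label{dp_section}

A dataset has \(n\) rows, where \(n\) is public. We write \(X\sim X'\) when the two
datasets agree in all but at most one row, and use \emph{approximate DP}
(ADP)~\cite{DKM06}.

\begin{definition}
  A mechanism \(\calm\) is \((\epsilon, \delta)\)-ADP if
  \(P(\calm(X)\in B) \leq e^{\epsilon}P(\calm(X')\in B) + \delta\)
  whenever \(X\sim X'\) and \(B\) is measurable.
\end{definition}

For mutually absolutely continuous distributions \(P\) and \(Q\), the
\emph{privacy loss} is \(Z = \ln\frac{\dx P}{\dx Q}\), evaluated at a draw from
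\(P\). The smallest \(\delta\) for which \(P(B)\leq e^{\epsilon}Q(B) + \delta\)
holds for all \(B\) is
\begin{equation}\label{loss_equation}
  \E(1 - e^{\epsilon - Z})_{+} \leq P(Z > \epsilon).
\end{equation}
For two Gaussians with a common covariance at Mahalanobis distance
\(\sqrt{2\mu}\), we have \(Z\sim\caln(\mu, 2\mu)\), and the smallest \(\delta\)
is~\cite{SMM19}
\[
  \delta_{G}(\epsilon; \mu) = \frac{1}{2}\left(
    \erfc\left(\frac{\epsilon - \mu}{2\sqrt{\mu}}\right)
    - e^{\epsilon}\erfc\left(\frac{\epsilon + \mu}{2\sqrt{\mu}}\right)\right).
\]
This is the privacy curve of the Gaussian mechanism, and the one used to account
for DP-HMC. It is continuous, and increasing in \(\mu\), with
\(\delta_{G}(\epsilon; 0) = 0\).

\subsection{Weighted Posteriors and Influence}\label{influence_section}

We make the following assumption throughout the paper.

\begin{assumption}\label{model_assumption}
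  The prior \(\pi_{0}\) is a probability measure on a standard Borel space, the
  likelihood \(p(x\mid\theta)\) is measurable, positive and finite, and
  \(\int p(x\mid\theta)^{k}\,\pi_{0}(\dx\theta) < \infty\) for every \(x\) and
  every \(k\geq 1\).
\end{assumption}

The last part holds if \(p(x\mid\cdot)\) is bounded for each \(x\). No uniformity
in \(x\) is needed.

We treat a dataset as a set of labelled rows \(z = (i, x_{i})\), and write
\(\ell_{z}(\theta) = \ln p(x_{i}\mid\theta)\) and \(r_{z} = r_{x_{i}}\). A
\emph{weight vector} is a finitely supported real function of labelled rows. We
identify a set of rows with its indicator vector, and write \(e_{z}\) for the
indicator of \(\{z\}\). The log marginal likelihood and the weighted posterior are
\[
  A(w) = \ln\int e^{\sum_{z}w_{z}\ell_{z}(\theta)}\pi_{0}(\dx\theta), \qquad
  \pi_{w}(\dx\theta) = e^{\sum_{z}w_{z}\ell_{z}(\theta) - A(w)}\pi_{0}(\dx\theta).
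\]
In particular, \(\pi_{X}\) is the ordinary posterior. By H\"older's inequality,
\(A\) is a convex function with values in \((-\infty, \infty]\), and it is finite
for \(w\geq 0\).

\begin{definition}
  If \(A(w) < \infty\), the \emph{influence} of order \(a > 0\) of the row \(z\)
  at \(w\) is
  \[
    I_{z}(w; a) = A(w + ae_{z}) + A(w - ae_{z}) - 2A(w)
    = \ln \E e^{a r_{z}(\theta, \theta')} \in [0, \infty],
  \]
  where \(\theta\) and \(\theta'\) are independent draws from \(\pi_{w}\).
\end{definition}

The influence is even and convex in \(a\), and so non-decreasing for \(a > 0\).
Condition~\eqref{condition} states that \(I_{z}(X; \alpha)\leq L\) for all
\(z\in X\). It is a leave-one-out condition, since for \(a > 1\)
\[
  I_{z}(X; a) = aD_{a+1}(\pi_{X}\,\|\,\pi_{X\setminus\{z\}})
  + (a - 1)D_{a}(\pi_{X\setminus\{z\}}\,\|\,\pi_{X}),
\]
where \(D_{a}\) is the R\'enyi divergence. If the influence is finite for some
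order, \(I_{z}(X; a)/a^{2}\) tends to \(\Var_{\pi_{X}}(\ell_{z})\) as \(a\to 0\).
These variances add up to the penalty term of the information criterion
WAIC~\cite{Wat10}.

\subsection{Consequences of Convexity}\label{convexity_section}

The first lemma turns bounds for single rows into a bound for groups of rows.

\begin{lemma}\label{flat_lemma}
  Let \(D\) be a finite set of rows with \(I_{z}(w; a)\leq M < \infty\) for all
  \(z\in D\). There are constants \(c_{z}\) such that
  \(f(u) = A(w + u) - A(w) - \sum_{z}c_{z}u_{z}\) satisfies
  \[
    |f(u)| \leq \frac{M\|u\|_{1}}{2a}
  \]
  for all \(u\) supported on \(D\) with \(\|u\|_{1}\leq a\).
\end{lemma}
\begin{proof}
  Take \(c_{z} = (A(w + ae_{z}) - A(w - ae_{z}))/(2a)\). Then \(f\) is convex,
  \(f(0) = 0\), and \(f(\pm ae_{z}) = I_{z}(w; a)/2 \leq M/2\). The vector \(u\) is
  a convex combination of \(0\) and the points \(\pm ae_{z}\), where the latter have
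  total weight \(\|u\|_{1}/a\). This gives the upper bound, and the lower bound
  follows from \(f(u)\geq -f(-u)\).
\end{proof}

We now fix \(\alpha, L > 0\), and weaken \eqref{condition} along a one-parameter
scale.

\begin{definition}
  A pair \((w, D)\) is \emph{\(a\)-stable} if \(A(w) < \infty\) and
  \(I_{z}(w; a)\leq \alpha L/a\) for all \(z\in D\). A set of rows \(Y\) is
  \(a\)-stable if \((Y, Y)\) is.
\end{definition}

Condition~\eqref{condition} says that \(X\) is \(\alpha\)-stable, and
\(a\)-stability implies \(a'\)-stability for \(0 < a' < a\). Changing the weights
costs one unit of stability for each unit of weight.

\begin{lemma}\label{move_lemma}
  If \((w, D)\) is \(a\)-stable, \(u\) is supported on \(D\) and
  \(\|u\|_{1}\leq s < a\), then \((w + u, D)\) is \((a - s)\)-stable.
\end{lemma}
\begin{proof}
  Apply Lemma~\ref{flat_lemma} with \(M = \alpha L/a\). Then \(A(w + u)\) is finite,
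  and for \(z\in D\),
  \begin{align*}
    I_{z}(w + u; a - s) &= f(u + (a - s)e_{z}) + f(u - (a - s)e_{z}) - 2f(u) \\
    &\leq M\left(1 + \frac{s}{a}\right) \leq \frac{\alpha L}{a - s}. \qedhere
  \end{align*}
\end{proof}

The last lemma is the key step. Adding a few arbitrary rows to a stable set can
make the original rows influential. The lemma shows that, at a slightly lower
order, they cannot exceed their old influence without one of the added rows being
more influential still.

\begin{lemma}\label{outlier_lemma}
  Let \(Y\subset W\) be finite sets of rows, let \(O = W\setminus Y\) have
  \(j\geq 1\) elements, and let \(s\geq j\) and \(a = s + 2j\). For every
  \(z\in Y\) with \(I_{z}(Y; a) < \infty\), the influence \(I_{z}(W; s)\) is
  finite, and
  \[
    I_{z}(W; s) \leq \frac{s}{a}I_{z}(Y; a) + \frac{2j}{a}\max_{o\in O}I_{o}(W; s).
  \]
\end{lemma}
\begin{proof}
  Let \(V = W + \frac{s}{2j}O\). Comparing coordinates gives
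  \[
    W = \frac{s}{a}Y + \frac{2j}{a}V, \qquad
    W\pm se_{z} = \frac{s}{a}(Y\pm ae_{z}) + \frac{2j}{a}V.
  \]
  Convexity of \(A\), applied to the second identity with both signs, gives
  \[
    I_{z}(W; s) \leq \frac{s}{a}I_{z}(Y; a)
    + 2\left[\frac{s}{a}A(Y) + \frac{2j}{a}A(V) - A(W)\right].
  \]
  The bracket is finite, as \(Y\), \(V\) and \(W\) are non-negative. Let
  \(M = \max_{o\in O}I_{o}(W; s)\), which we may assume to be finite, and take
  \(f\) from Lemma~\ref{flat_lemma} at \(W\), with rows \(O\) and order \(s\). By
  the first identity, subtracting an affine function from \(A\) does not change the
  bracket. It therefore equals
  \[
    \frac{s}{a}f(-O) + \frac{2j}{a}f\left(\frac{s}{2j}O\right)
    \leq \frac{M}{2s}\left(\frac{s}{a}\cdot j + \frac{2j}{a}\cdot\frac{s}{2}\right)
    = \frac{jM}{a}. \qedhere
  \]
\end{proof}

\section{DP-Trim}\label{trim_section}

Sampling from the posterior when \eqref{condition} holds and refusing otherwise
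is not private, as one row can decide between the two. DP-Trim makes the transition
gradual. It removes influential rows at several levels of strictness, gives each
row a weight based on how many levels it survives, and refuses with a probability
that grows with the first level at which the removal succeeds.

Besides \(\alpha\), \(L\) and the number of draws \(N\), the parameters are
\(\epsilon_{0} > 0\) and integers \(m\geq 3\) and \(R\geq 1\). We require
\(\alpha\geq 6(m + R)\). For a level \(t\in\{0, \dotsc, m + R - 1\}\) and a set
\(W\) with \(0\leq n - |W|\leq t\), let
\[
  a_{t}(W) = \alpha - 1 - 4t + 2(n - |W|),
\]
so that
\begin{equation}\label{order_range}
  2(m + R) \leq \alpha - 4(m + R) \leq a_{t}(W) \leq \alpha - 1.
\end{equation}
Within a level, the order rises by two with each removal, as
Lemma~\ref{outlier_lemma} requires. Between levels it falls, which pays for
substituting a row.

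The influences need not be computed exactly. An \emph{estimate} of an influence
is any number within \(\zeta = L/(4\alpha)\) of it, or \(\infty\) if the influence
is infinite. All statements below hold for every choice of estimates. The
probability of answering is given by the non-increasing function
\[
  q(0) = 1, \qquad
  q(t) = \frac{1}{1 + e^{\epsilon_{0}(t - m/2)}} \quad (0 < t < m), \qquad
  q(m) = 0.
\]

\begin{algorithm}
  \KwIn{model, data \(X\), number of draws \(N\), parameters
    \(\alpha, L, \epsilon_{0}, m, R\).}
  \For{\(0\leq t < m + R\)}{
    \(W = X\)\;
    \While{level \(t\) has neither succeeded nor failed}{
      Compute estimates \(\hat{I}_{z}\) of \(I_{z}(W; a_{t}(W))\) for \(z\in W\)\;
      \uIf{\(\hat{I}_{z}\leq \alpha L/a_{t}(W) - \zeta\) for all \(z\in W\)}{
        Level \(t\) succeeds, with \(S_{t} = W\)\;
      }
      \uElseIf{\(n - |W| = t\)}{
        Level \(t\) fails\;
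      }
      \Else{
        Remove a row with the largest \(\hat{I}_{z}\) from \(W\)\;
      }
    }
  }
  Let \(\kappa\) be the first successful level below \(m\), or \(\kappa = m\) if there is none\;
  With probability \(1 - q(\kappa)\), \Return \(\bot\)\;
  \(w = \frac{1}{R}\sum_{t=m}^{m+R-1}S_{t}\)\;
  \Return \(N\) independent draws from \(\pi_{w}\)\;
  \caption{DP-Trim}
  \label{trim_algo}
\end{algorithm}

Algorithm~\ref{trim_algo} presents DP-Trim. It computes at most \(n(m + R)^{2}\)
estimates, each of which involves three values of \(A\). If level \(t\) succeeds,
then \(S_{t}\) is \(a_{t}(S_{t})\)-stable and omits at most \(t\) rows. Although the
removals are greedy, \(S_{t}\) contains every large subset that is slightly more
stable than the level demands.

\begin{lemma}\label{greedy_lemma}
  If \(Y\subset X\), \(n - |Y|\leq t\) and \(Y\) is \((a_{t}(Y) + 1)\)-stable, then
  level \(t\) succeeds and \(Y\subset S_{t}\).
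\end{lemma}
\begin{proof}
  Suppose that the current set \(W\) contains \(Y\), as it does initially. Let
  \(j = |W\setminus Y|\), \(s = a_{t}(W)\) and \(a = a_{t}(Y) = s + 2j\). By
  \eqref{order_range}, \(2j\leq s\) and \(s + 1\leq\alpha\). For \(z\in Y\),
  \[
    I_{z}(Y; a) \leq I_{z}(Y; a + 1) \leq \frac{\alpha L}{s + 1}
    \leq \frac{\alpha L}{s} - 4\zeta.
  \]
  If \(j = 0\), this shows that the level succeeds. If \(j\geq 1\), then
  \(n - |W| < t\), so the level either succeeds or removes a row \(z\), which has
  \(I_{z}(W; s) > \alpha L/s - 2\zeta\).

  Suppose that \(z\in Y\). Then \(I_{z}(W; s)\) is finite by
  Lemma~\ref{outlier_lemma}. As \(z\) has the largest estimate, every row of \(W\)
  has influence at most \(I_{z}(W; s) + 2\zeta\), and the same lemma gives
  \[
    (s + 2j)I_{z}(W; s)
    \leq s\left(\frac{\alpha L}{s} - 4\zeta\right) + 2j\big(I_{z}(W; s) + 2\zeta\big).
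  \]
  Hence \(I_{z}(W; s)\leq \alpha L/s - 4\zeta + 4j\zeta/s \leq \alpha L/s - 2\zeta\),
  which is a contradiction. So no row of \(Y\) is ever removed, and the level
  succeeds at the latest when \(W = Y\).
\end{proof}

We now compare two runs on datasets \(X\sim X'\), and mark the quantities of the
second run with primes.

\begin{lemma}\label{interleave_lemma}
  If level \(t < m + R - 1\) succeeds on \(X\), then level \(t + 1\) succeeds on
  \(X'\), and \(S_{t}\cap X'\subset S'_{t+1}\).
\end{lemma}
\begin{proof}
  The set \(Y = S_{t}\cap X'\) is \(S_{t}\) with \(b\in\{0, 1\}\) rows removed, so
  \(n - |Y|\leq t + 1\). By Lemma~\ref{move_lemma}, it is
  \((a_{t}(S_{t}) - b)\)-stable. Since
  \(a_{t+1}(Y) + 1 = a_{t}(S_{t}) - 3 + 2b\leq a_{t}(S_{t}) - b\),
  Lemma~\ref{greedy_lemma} applies.
\end{proof}

It follows that \(|\kappa - \kappa'|\leq 1\). Comparing a run with itself shows that
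if \(\kappa < m\), all levels from \(\kappa\) on succeed with increasing sets
\(S_{t}\), so \(w\) is well defined.

\begin{lemma}\label{weight_lemma}
  If \(\kappa, \kappa' < m\), then \(\|w - w'\|_{1}\leq 2 + m/R\), and \(w\) and
  \(w'\) are supported on a set \(D\) for which \((w, D)\) is
  \((\alpha - 6m - 4R)\)-stable.
\end{lemma}
\begin{proof}
  Let \(Y = S_{m-1}\cap X'\), so that \(n - |Y|\leq m\). By
  Lemma~\ref{interleave_lemma}, \(Y\) is contained in \(S_{t}\) and \(S'_{t}\) for all
  \(t\geq m\), so \(w = w' = 1\) on \(Y\). At most \(m\) other rows are common to
  \(X\) and \(X'\). For each of them, Lemma~\ref{interleave_lemma} in both
  directions gives \(|w_{z} - w'_{z}|\leq 1/R\). The substituted row and its
  replacement contribute at most \(2\).

  Let \(S = S_{m+R-1}\), \(S' = S'_{m+R-1}\) and \(D = S\cup S'\). By
  \eqref{order_range}, \(S\) and \(S'\) are \((\alpha - 4m - 4R)\)-stable. The set
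  \(Y\) is obtained from either one by removing at most \(m\) rows. By
  Lemma~\ref{move_lemma}, \((Y, S)\) and \((Y, S')\) are
  \((\alpha - 5m - 4R)\)-stable, and hence so is \((Y, D)\). Finally, \(w - Y\) is
  supported on \(D\) and \(\|w - Y\|_{1}\leq m\), so Lemma~\ref{move_lemma} applies
  once more.
\end{proof}

The next lemma accounts for the decision to answer. Let
\(\delta_{0} = e^{-\epsilon_{0}(m/2 - 1)}\).

\begin{lemma}\label{test_lemma}
  Suppose that
  \(\pi_{w}^{\otimes N}(B)\leq e^{\epsilon_{1}}\pi_{w'}^{\otimes N}(B) + \delta_{1}\)
  for all \(B\) and all pairs of runs on neighbouring datasets with
  \(\kappa, \kappa' < m\), where \(\epsilon_{1}, \delta_{1}\geq 0\). Then DP-Trim is
  \((\epsilon_{0} + \epsilon_{1}, \delta_{0} + \delta_{1})\)-ADP.
\end{lemma}
\begin{proof}
  The ADP inequality is preserved by mixtures, so we may condition on the estimates
  in both runs. Note that \(1 - q(1) = q(m - 1)\leq\delta_{0}\). If \(\kappa\) or
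  \(\kappa'\) equals \(m\), both runs return \(\bot\) with probability at least
  \(1 - \delta_{0}\), which suffices.

  Otherwise, let \(Q_{\kappa, w}\) be the output distribution determined by \(\kappa\)
  and \(w\). By assumption,
  \(Q_{t, w}(B)\leq e^{\epsilon_{1}}Q_{t, w'}(B) + \delta_{1}\) for every \(t\).
  If \(\kappa, \kappa'\geq 1\), both \(q\) and \(1 - q\) change by a factor of at most
  \(e^{\epsilon_{0}}\) between \(\kappa\) and \(\kappa'\), so
  \[
    Q_{\kappa, w}(B)\leq e^{\epsilon_{1}}Q_{\kappa, w'}(B) + \delta_{1}
    \leq e^{\epsilon_{0} + \epsilon_{1}}Q_{\kappa', w'}(B) + \delta_{1}.
  \]
  In the remaining case \(\kappa, \kappa'\leq 1\), and
  \[
    Q_{\kappa, w}(B)\leq Q_{\kappa', w}(B) + \delta_{0}
    \leq e^{\epsilon_{1}}Q_{\kappa', w'}(B) + \delta_{1} + \delta_{0}. \qedhere
  \]
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{main_theorem}
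  Let \(\epsilon > 0\), \(0 < \delta < 1\), \(N\geq 1\) and
  \(\Lambda = \ln(2/\delta)\), and set
  \[
    m = R = \lceil 3\Lambda/\epsilon\rceil + 2, \qquad \alpha = 20m, \qquad
    L = \Lambda/N, \qquad \epsilon_{0} = 2\epsilon/3.
  \]
  For every model satisfying Assumption~\ref{model_assumption} and every \(n\):
  \begin{enumerate}
    \item DP-Trim is \((\epsilon, \delta)\)-ADP.
    \item If \(X\) satisfies \eqref{condition}, the output is \(N\) independent
          draws from \(\pi_{X}\) with probability one.
    \item If \(X\) satisfies \eqref{condition} after deleting \(j\leq m/4\) rows,
          then with probability at least \(1 - \sqrt{\delta}\) the output is \(N\)
          independent draws from a weighted posterior where all other rows have
          weight one.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Consider two runs with \(\kappa, \kappa' < m\), and let \(u = w' - w\) and
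  \(a = 10m\). By Lemma~\ref{weight_lemma}, \(\|u\|_{1}\leq 3\), and
  \(I_{z}(w; a)\leq 2L\) on the support of \(u\). Take \(c_{z}\) and \(f\) from
  Lemma~\ref{flat_lemma} with \(M = 2L\), and let
  \(g = \sum_{z}u_{z}(\ell_{z} - c_{z})\). The privacy loss of \(N\) draws from
  \(\pi_{w}\) against \(\pi_{w'}\) is
  \[
    Z = Nf(u) - \sum_{k=1}^{N}g(\theta_{k}).
  \]
  The first term is at most \(3NL/a = 3\Lambda/a\). For the second,
  \[
    \E\exp\left(-\frac{a}{3}\sum_{k=1}^{N}g(\theta_{k})\right)
    = e^{Nf(-au/3)}\leq e^{NL} = e^{\Lambda}.
  \]
  By Markov's inequality, \(Z\leq 9\Lambda/a\leq\epsilon/3\) except with probability
  \(e^{-\Lambda} = \delta/2\). By \eqref{loss_equation}, Lemma~\ref{test_lemma}
  applies with \(\epsilon_{1} = \epsilon/3\) and \(\delta_{1} = \delta/2\). As
  \(\epsilon_{0}(m/2 - 1)\geq\Lambda\), we also have \(\delta_{0}\leq\delta/2\),
  which proves the first claim.

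  Now let \(Y\subset X\) be \(\alpha\)-stable with \(n - |Y| = j\leq m/4\). By
  Lemma~\ref{greedy_lemma} and \eqref{order_range}, every level \(t\geq j\) succeeds
  with \(Y\subset S_{t}\). So \(\kappa\leq j\), and \(w = 1\) on \(Y\). For \(j = 0\),
  this is the second claim. The third follows from
  \(1 - q(j)\leq e^{-\epsilon_{0}m/4}\leq e^{-\Lambda/2}\).
\end{proof}

To interpret the theorem, write \(v = \max_{z\in X}I_{z}(X; \alpha)/\alpha^{2}\).
This is the largest posterior variance of a row's log-likelihood if these
log-likelihoods are Gaussian under the posterior, and at most their largest
variance proxy if they are sub-Gaussian. For \(\epsilon\leq 1\) and
\(\delta\leq 1/2\), the theorem allows a constant times
\(\epsilon^{2}/(v\ln(2/\delta))\) exact draws. On a dataset satisfying
\eqref{condition}, level \(0\) already determines all the others, so the algorithm
only checks \(n\) influences and samples from the ordinary posterior.

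The constants in Theorem~\ref{main_theorem} are large, but the loss disappears when
there are many draws. The cost of \(N\) draws then approaches that of a Gaussian
mechanism with \(\mu = 2Nv\).

\begin{theorem}\label{sharp_theorem}
  Let \(\epsilon, \mu > 0\) and \(\delta > \delta_{G}(\epsilon; \mu)\). There are
  \(\alpha, \epsilon_{0}, m, R\) and \(N_{0}\), depending only on \(\epsilon\),
  \(\delta\) and \(\mu\), with the following property. For every model satisfying
  Assumption~\ref{model_assumption}, every \(n\) and every \(N\geq N_{0}\), DP-Trim
  with
  \[
    L = \frac{\alpha^{2}\mu}{2N}
  \]
  is \((\epsilon, \delta)\)-ADP, and outputs \(N\) independent draws from
  \(\pi_{X}\) with probability one whenever \(X\) satisfies \eqref{condition}.
\end{theorem}
\begin{proof}
  We take \(m\ll R\ll\alpha\), so that Lemma~\ref{weight_lemma} loses almost
  nothing, and apply a central limit theorem to the privacy loss. The details are in
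  Appendix~\ref{sharp_appendix}.
\end{proof}

\section{Examples and Lower Bounds}\label{examples_section}

We first apply Theorem~\ref{main_theorem} to the two models on which DP-HMC was
tested, and to a general class of models. Section~\ref{lower_section} gives the
lower bounds.

\paragraph{Gaussian Model}
Suppose that the prior is Gaussian, and that up to a constant,
\(\ell_{z}(\theta) = -\frac{1}{2}\|y_{z} - B_{z}\theta\|_{2}^{2}\). Write the posterior
as \(\caln(\bar{\theta}, \Gamma)\), and let \(H = B_{z}\Gamma B_{z}^{T}\) and
\(\xi = y_{z} - B_{z}\bar{\theta}\). A Gaussian integral gives
\begin{equation}\label{gauss_influence}
  I_{z}(X; a) = a^{2}\xi^{T}H(\mathrm{Id} - a^{2}H^{2})^{-1}\xi
  - \frac{1}{2}\ln\det(\mathrm{Id} - a^{2}H^{2})
\end{equation}
if \(a\|H\|_{2} < 1\), and the influence is infinite otherwise. DP-Trim therefore
needs only polynomially many arithmetic operations and Gaussian draws. In linear
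regression, \(H\) is the leverage and \(\xi\) is the residual.

The Gaussian model of \citet{RKH21} has \(x\sim\caln_{d}(\theta, \Sigma)\), so
\(B_{z} = \Sigma^{-1/2}\) and \(\|H\|_{2}\leq 1/n\). For data drawn from the prior
predictive distribution, \(\xi\sim\caln(0, \mathrm{Id} - H)\). With probability
\(1 - \beta\), all rows then have \(\|\xi\|_{2}^{2} = O(d + \ln(n/\beta))\). For
\(\epsilon\leq 1\) and \(\delta\leq 1/2\), Theorem~\ref{main_theorem} gives \(N\)
exact draws on such data whenever
\begin{equation}\label{gauss_rate}
  N\leq\frac{c\,\epsilon^{2}n}{(d + \ln(n/\beta))\ln(2/\delta)},
\end{equation}
where \(c > 0\) is an absolute constant. The bound does not depend on \(\Sigma\) or
on the prior.

\paragraph{Banana Model}
The banana model of \citet{RKH21} is the Gaussian model with \(d = 2\) after a
non-linear change of parameters. Influences are invariant under such changes, so
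\eqref{gauss_rate} holds however thin or curved the posterior is.

\paragraph{General Models}
The dimension in \eqref{gauss_rate} can be replaced by a measure of the information
that the data carry about the parameter. Let \(p(\cdot\mid\theta)\) be probability
densities with respect to a common measure. Draw \(\theta^{*}\) from the prior and
the rows of \(X\) independently from \(p(\cdot\mid\theta^{*})\), and let
\[
  b(\theta, \theta') = -\ln\int\sqrt{p(x\mid\theta)p(x\mid\theta')}\,\dx x, \qquad
  J = \ln\E\frac{p(X\mid\theta^{*})}{p(X)}.
\]
Here \(J\) is the R\'enyi divergence of order two between the joint distribution of
\((\theta^{*}, X)\) and the product of its marginals. For a finite parameter space,
it is at most the logarithm of its size.

\begin{theorem}\label{information_theorem}
  Suppose that for some \(K > 0\), all \(\theta, \theta'\) and all
  \(|\lambda|\geq 1\),
  \[
    \int p(x\mid\theta')^{\lambda}p(x\mid\theta)^{1 - \lambda}\,\dx x
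    \leq e^{K\lambda^{2}b(\theta, \theta')}.
  \]
  Let \(\epsilon\leq 1\), \(\delta\leq 1/2\) and \(T = \ln(2n/\delta)\). If
  \(n - 1\geq 500^{2}K(J + 2T)T/\epsilon^{2}\), then with probability at least
  \(1 - \delta\) over \(X\), the algorithm of Theorem~\ref{main_theorem} with
  \(N = 1\) outputs an exact draw from \(\pi_{X}\).
\end{theorem}
\begin{proof}
  See Appendix~\ref{information_appendix}.
\end{proof}

The hypothesis says that the log-likelihood ratios are sub-Gaussian. It holds with
\(K = 8\) for \(x\sim\caln(F(\theta), \Sigma)\), with any measurable \(F\) and any
prior. This includes non-identifiable models and multimodal posteriors.

\subsection{Lower Bounds}\label{lower_section}

Our first lower bound shows that the constant in Theorem~\ref{sharp_theorem} and the
order of \(\alpha\) in Theorem~\ref{main_theorem} cannot be improved in general.

\begin{theorem}\label{converse_theorem}
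  Fix \(N\), \(\alpha\), \(L\), \(\epsilon\) and \(\delta\), and consider the model
  \(\theta\sim\caln(0, 1)\), \(x\sim\caln(\theta, 1)\). Suppose that for every
  \(n\), some \((\epsilon, \delta)\)-ADP algorithm outputs \(N\) independent exact
  draws on every dataset satisfying \eqref{condition}. Then
  \[
    \delta\geq\delta_{G}(\epsilon; 2NL/\alpha^{2}).
  \]
  In particular, if \(L = \ln(2/\delta)/N\), \(\epsilon\leq 1\) and
  \(0 < \delta\leq\epsilon^{2}/100\), then \(\alpha > \ln(2/\delta)/(2\epsilon)\).
\end{theorem}
\begin{proof}
  Let \(0 < h < \sqrt{L}/\alpha\), and consider the neighbours
  \((\pm h\sqrt{n + 1}, 0, \dotsc, 0)\). By \eqref{gauss_influence} with
  \(H = 1/(n + 1)\), the influence of the first row tends to \(\alpha^{2}h^{2} < L\)
  as \(n\to\infty\), and the other influences tend to zero. So both datasets satisfy
  \eqref{condition} for large \(n\). Their posteriors are \(2h\) standard deviations
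  apart, which gives \(\delta\geq\delta_{G}(\epsilon; 2Nh^{2})\). The first claim
  follows by letting \(h\) increase to \(\sqrt{L}/\alpha\).

  For the second, write \(\Lambda = \ln(2/\delta)\) and suppose that
  \(\alpha\leq\Lambda/(2\epsilon)\). Then \(\mu = 2\Lambda/\alpha^{2}\) satisfies
  \(\sqrt{2\mu}\geq 4\epsilon/\sqrt{\Lambda}\). The standard normal distribution
  function satisfies \(\Phi(-y)\geq e^{-y^{2}}/4\) for \(y\geq 0\), so for
  \(Z\sim\caln(\mu, 2\mu)\),
  \[
    \delta_{G}(\epsilon; \mu)\geq(1 - e^{-\epsilon})P(Z\geq 2\epsilon)
    \geq\frac{\epsilon}{2}\Phi\left(-\frac{\sqrt{\Lambda}}{2}\right)
    \geq\frac{\epsilon}{8}\left(\frac{\delta}{2}\right)^{1/4} > \delta,
  \]
  which contradicts the first claim.
\end{proof}

The second lower bound holds in every model, and for approximate samplers. It shows
that the fluctuations of \(r_{x}\) under the posterior limit every DP algorithm,
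including DP MCMC. We write \(\TV\) for the total variation distance.

\begin{theorem}\label{lower_theorem}
  Let the rows of \(X\) and two further rows \(x, x'\) be i.i.d.\ from any
  distribution, and let \(\theta, \theta'\) be independent draws from \(\pi_{X}\).
  Let \(s > 0\) satisfy
  \[
    P\big(|r_{x}(\theta, \theta') - r_{x'}(\theta, \theta')|\geq s\big)\geq\frac{1}{2}
  \]
  and \(Ns^{2}\geq 128/n\). If \(\calm\) is \((\epsilon, \delta)\)-ADP and
  \(\E\TV(\calm(X), \pi_{X}^{\otimes N})\leq 1/2400\), then
  \[
    \epsilon^{2} + 4\delta\geq c\min\{1, Ns^{2}\},
  \]
  where \(c > 0\) is an absolute constant.
\end{theorem}
\begin{proof}
  See Appendix~\ref{lower_appendix}.
\end{proof}

In the Gaussian and banana models, \(r_{x} - r_{x'}\) is the inner product of
independent vectors with distributions \(\caln(0, 2\,\mathrm{Id})\) and
\(\caln(0, 2H)\). If the prior covariance is at least \(\Sigma/n\), then
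\(H\succeq\mathrm{Id}/(2n)\), and \(s^{2}\) can be taken to be a constant times
\(d/n\). For sufficiently small \(\epsilon\) and \(\delta\leq\epsilon^{2}\), no
algorithm can then release more than \(O(1 + \epsilon^{2}n/d)\) jointly accurate
draws. This matches \eqref{gauss_rate} up to logarithmic factors.

\section{Discussion}

\paragraph{Limitations}
DP-HMC is private whether or not its chain has converged, while DP-Trim is private
only if its non-private computations are accurate on every input. Small errors are
harmless: if all estimates meet the tolerance \(\zeta\) except with probability
\(\beta\), and the \(N\) draws have joint total variation error at most \(\beta\),
then \(\delta\) grows by at most \(2(1 + e^{\epsilon})\beta\). Outside conjugate
models, certifying this accuracy can be hard, particularly as each influence involves
a negative weight. The running time also depends on the data, and must not be
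released.

The constants of Theorem~\ref{main_theorem} are large, and
Theorem~\ref{sharp_theorem} needs many draws, so we do not claim a practical gain at
the dataset sizes used by \citet{RKH21}. On datasets that violate
\eqref{condition}, DP-Trim may refuse, or lower the weights of fewer than \(m\) rows
without reporting it. Our upper bounds depend on the most influential row, while
Theorem~\ref{lower_theorem} depends on a typical one, so the two can be far apart
when the influences are very uneven.

\paragraph{Future research}
The number of draws is fixed before seeing the data, and it would be useful to choose
it privately. It is also natural to ask whether trimming can replace clipping inside
a noisy Markov chain such as DP-HMC. This could combine exactness on stable datasets
with a privacy guarantee that does not depend on convergence.

\section{Conclusion}

In Section~\ref{trim_section}, we presented DP-Trim, and proved that under
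Assumption~\ref{model_assumption}, and given accurate non-private computations, it is
private on all datasets and exact on those satisfying the leave-one-out
condition~\eqref{condition}. In Section~\ref{examples_section}, we showed that its
privacy cost for many draws is the best possible under that condition, and that the
number of draws it allows in the Gaussian and banana models is optimal up to
logarithmic factors for small \(\epsilon\) and \(\delta\) and a diffuse prior.

\appendix

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{sharp_theorem}}\label{sharp_appendix}

We use the mean central limit theorem in the form given by \citet{Gol10}. If
\(g_{1}, \dotsc, g_{N}\) are i.i.d.\ with mean zero and variance \(\sigma^{2} > 0\),
the 1-Wasserstein distance between the distribution of \(\sum_{k}g_{k}\) and
\(\caln(0, N\sigma^{2})\) is at most \(\E|g_{1}|^{3}/\sigma^{2}\).

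Exactness follows from Lemma~\ref{greedy_lemma} with \(Y = X\), for any valid
parameters. For privacy, let \(0 < \eta < \min\{1/2, \epsilon\}\), and set
\[
  \epsilon_{0} = \eta, \qquad m = \lceil 2\ln(1/\eta)/\eta\rceil + 2, \qquad
  R = \lceil m/\eta\rceil, \qquad \alpha = 6(m + R)/\eta.
\]
Then \(\delta_{0}\leq\eta\), and \(a = \alpha - 6m - 4R\) satisfies
\(a\geq(1 - \eta)\alpha\geq 6/\eta\). Let \(L' = \alpha L/a\). As \(L'\to 0\) when
\(N\to\infty\), there is an \(N_{0}\), depending only on \(\eta\) and \(\mu\), such
that \(e^{L'} - 1\leq(1 + \eta)L'\) for \(N\geq N_{0}\). For these \(N\),
\begin{equation}\label{moment_budget}
  \frac{N(e^{L'} - 1)}{a^{2}}\leq\frac{(1 + \eta)\mu}{2(1 - \eta)^{3}}.
\end{equation}

Consider two runs with \(\kappa, \kappa' < m\), and let \(u = w' - w\). All
expectations below are under \(\pi_{w}\). By Lemma~\ref{weight_lemma},
\(\|u\|_{1}\leq 2 + \eta\). Since \(r_{z}\) has a symmetric distribution, the same
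lemma gives \(\E\cosh(ar_{z})\leq e^{L'}\) on the support of \(u\). Using
\(\cosh y - 1\geq y^{2}/2\),
\[
  \Var(\ell_{z}) = \frac{1}{2}\E r_{z}^{2}\leq\frac{e^{L'} - 1}{a^{2}}.
\]
Let \(g = \sum_{z}u_{z}(\ell_{z} - \E\ell_{z})\) and \(\mu' = N\E g^{2}/2\). By
Minkowski's inequality and \eqref{moment_budget},
\[
  \mu'\leq\mu_{\eta} := \frac{(2 + \eta)^{2}(1 + \eta)}{4(1 - \eta)^{3}}\mu.
\]

Next we bound the higher moments. Jensen's inequality gives
\(\E\cosh(a(\ell_{z} - \E\ell_{z}))\leq\E\cosh(ar_{z})\). The variable \(ag/3\) is a
convex combination of \(0\) and the variables \(\pm a(\ell_{z} - \E\ell_{z})\), so
\(\E\cosh(ag/3)\leq e^{L'}\). There is an absolute constant \(C\) with
\(y^{3}e^{y/2}\leq C(\cosh y - 1)\) for \(y\geq 0\). Taking \(y = a|g|/3\), and using
\(a\geq 6/\eta\) and \eqref{moment_budget},
\[
  \gamma := N\E\big[|g|^{3}e^{|g|}\big]
  \leq\frac{27C\,N(e^{L'} - 1)}{a^{3}}\leq C'\mu\eta
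\]
for an absolute constant \(C'\).

By Taylor's theorem, \(N\ln\E e^{g}\leq N(\E e^{g} - 1)\leq\mu' + \gamma\). The
privacy loss therefore satisfies
\[
  Z = N\ln\E e^{g} - \sum_{k=1}^{N}g(\theta_{k})
  \leq\mu' + \gamma - \sum_{k=1}^{N}g(\theta_{k}).
\]
If \(\mu' = 0\), then \(Z = 0\). Otherwise, the Wasserstein distance between the
distribution of the sum and \(\caln(0, 2\mu')\) is at most \(\gamma/(2\mu')\) by the
mean central limit theorem, and at most \(2\sqrt{2\mu'}\) by the triangle inequality.
The smaller of these is at most \(2\gamma^{1/3}\). The function
\(y\mapsto(1 - e^{\epsilon - \eta - y})_{+}\) is non-decreasing and 1-Lipschitz, so
\[
  \E(1 - e^{\epsilon - \eta - Z})_{+}
  \leq\delta_{1} := \delta_{G}(\epsilon - \eta; \mu_{\eta})
  + C'\mu\eta + 2(C'\mu\eta)^{1/3}.
\]
By \eqref{loss_equation} and Lemma~\ref{test_lemma}, DP-Trim is
\((\epsilon, \eta + \delta_{1})\)-ADP. As \(\eta\to 0\), the value
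\(\eta + \delta_{1}\) tends to \(\delta_{G}(\epsilon; \mu) < \delta\), so a
sufficiently small \(\eta\) proves the claim. \qed

\subsection{Proof of Theorem~\ref{information_theorem}}\label{information_appendix}

Fix an index \(i\), let \(z = (i, x_{i})\) and \(Y = X\setminus\{z\}\), and write
\(n' = n - 1\). Draw \(\theta\) from \(\pi_{Y}\), independently of
\((\theta^{*}, x_{i})\) given \(Y\), and abbreviate \(b = b(\theta, \theta^{*})\).

We first show that \(b\) is small. Let \(U = p(Y\mid\theta)/p(Y)\) and
\(U^{*} = p(Y\mid\theta^{*})/p(Y)\). The triple \((\theta, \theta^{*}, Y)\) has
density \(p(Y\mid\theta)p(Y\mid\theta^{*})/p(Y)\) with respect to
\(\pi_{0}\otimes\pi_{0}\otimes\dx Y\), so
\[
  \E\frac{e^{n'b}}{\sqrt{UU^{*}}}
  = \iint e^{n'b}\int\sqrt{p(Y\mid\theta)p(Y\mid\theta^{*})}\,\dx Y\,
  \pi_{0}(\dx\theta)\pi_{0}(\dx\theta^{*}) = 1.
\]
By the data processing inequality for R\'enyi divergence,
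\(\E U = \E U^{*}\leq e^{J}\). Two applications of the Cauchy--Schwarz inequality give
\(\E e^{n'b/2}\leq(\E\sqrt{UU^{*}})^{1/2}\leq e^{J/2}\).

Define \(\lambda > 0\) by \(K\lambda^{2} = n'T/(J + 2T)\). Then
\(K\lambda^{2}\leq n'/2\), and the assumption on \(n\) gives
\(\lambda\geq 500T/\epsilon\). By Jensen's inequality,
\(\E e^{K\lambda^{2}b}\leq e^{JK\lambda^{2}/n'}\leq e^{T}\). Let
\[
  \phi(y) = \ln\int\left(\frac{p(x_{i}\mid\theta)}{p(x_{i}\mid\theta^{*})}\right)^{y}
  \pi_{Y}(\dx\theta), \qquad
  G = \ln\big(e^{\phi(\lambda)} + e^{\phi(-\lambda)}\big).
\]
Given \(\theta^{*}\), the row \(x_{i}\) is independent of \((Y, \theta)\). The
hypothesis of the theorem therefore gives
\(\E e^{G}\leq 2\E e^{K\lambda^{2}b}\leq 2e^{T}\), and so
\(P(G > 2T)\leq 2e^{-T} = \delta/n\).

The function \(\phi\) is convex with \(\phi(0) = 0\). Hence
\(\phi(y)\leq|y|G/\lambda\) for \(|y|\leq\lambda\), and \(-\phi(1)\leq\phi(-1)\). As
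\(1\leq\Lambda\leq T\) and \(\epsilon\leq 1\), the order in
Theorem~\ref{main_theorem} satisfies \(\alpha + 1\leq 121\Lambda/\epsilon\leq\lambda\).
When \(G\leq 2T\),
\[
  I_{z}(X; \alpha) = \phi(1 + \alpha) + \phi(1 - \alpha) - 2\phi(1)
  \leq\frac{2(\alpha + 1)G}{\lambda}\leq\frac{484}{500}\Lambda.
\]
A union bound over \(i\) shows that \eqref{condition} holds with \(L = \Lambda\) with
probability at least \(1 - \delta\). \qed

\subsection{Proof of Theorem~\ref{lower_theorem}}\label{lower_appendix}

We show that resampling about \(1/(Ns^{2})\) rows changes the distribution of \(N\)
posterior draws noticeably, while resampling far fewer than \(1/\epsilon^{2}\) rows
hardly changes the output of a DP algorithm. Versions of the second fact are
known~\cite{RRS16, GKK23}, and we include a short proof of the form that we need.

\begin{lemma}\label{resample_lemma}
  Let \(\calm\) be \((\epsilon, \delta)\)-ADP with a standard Borel output space. Let
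  \(X\) have i.i.d.\ rows, and let \(X'\) be \(X\) with its first \(k\) rows resampled.
  Then \(\E\TV(\calm(X), \calm(X'))\leq 2\sqrt{k(\epsilon^{2} + 4\delta)}\).
\end{lemma}
\begin{proof}
  Total variation is the increasing limit of its values on a refining sequence of
  finite partitions that generates the \(\sigma\)-algebra, so we may assume that the
  output space is finite. For probability vectors, let
  \(\Delta(P, Q) = \sum(P - Q)^{2}/(P + Q)\). The Cauchy--Schwarz inequality gives
  \(\TV\leq\sqrt{\Delta/2}\).

  Suppose that \(P\) and \(Q\) satisfy the ADP inequality in both directions. Let
  \(\tau = \tanh(\epsilon/2)\) and \(y = |P - Q|/(P + Q)\). As
  \(y^{2}\leq\tau^{2} + (1 + \tau)(y - \tau)_{+}\),
  \begin{equation}\label{triangular_bound}
    \Delta(P, Q)\leq 2\tau^{2}
    + (1 - \tau^{2})\sum\big[(P - e^{\epsilon}Q)_{+} + (Q - e^{\epsilon}P)_{+}\big]
    \leq\frac{\epsilon^{2}}{2} + 2\delta.
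  \end{equation}

  Condition on the last \(n - k\) rows, and let \(Q_{j}\) be the output distribution
  given also the first \(j\) rows. Then \((Q_{j})\) is a martingale, and
  \eqref{triangular_bound} applies to \(Q_{j}\) and \(Q_{j-1}\). We discard the outputs
  with \(Q_{0} = 0\), which almost surely have \(Q_{j} = 0\) as well. The function
  \(\psi(y) = 1/(1 + y)\) satisfies, for \(y, y'\geq 0\),
  \[
    \psi(y') - \psi(y) - \psi'(y)(y' - y)
    = \frac{(y' - y)^{2}}{(1 + y)^{2}(1 + y')}\leq\frac{(y' - y)^{2}}{y + y'},
  \]
  where \(0/0 = 0\). Let \(\Psi_{j} = \E\sum Q_{0}\psi(Q_{j}/Q_{0})\). The linear term
  has mean zero, so
  \(\Psi_{j} - \Psi_{j-1}\leq\E\Delta(Q_{j}, Q_{j-1})\leq\epsilon^{2}/2 + 2\delta\).
  Since \((y - 1)^{2}/(1 + y) = y - 3 + 4\psi(y)\) and \(\Psi_{0} = 1/2\),
  \[
    \E\Delta(Q_{k}, Q_{0}) = 4(\Psi_{k} - \Psi_{0})\leq 2k(\epsilon^{2} + 4\delta).
  \]
  Hence \(\E\TV(Q_{k}, Q_{0})\leq\sqrt{k(\epsilon^{2} + 4\delta)}\). The datasets \(X\)
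  and \(X'\) share the same \(Q_{0}\), so the triangle inequality gives the claim.
\end{proof}

To prove the theorem, let \(k = \lceil 128/(Ns^{2})\rceil\leq n\). Obtain \(X'\) and
\(X''\) from \(X\) by resampling its first \(k\) rows twice, independently. Let
\(\theta_{1}, \theta'_{1}, \dotsc, \theta_{N}, \theta'_{N}\) be independent draws from
\(\pi_{X}\), and let
\[
  h_{ij} = r_{x'_{i}}(\theta_{j}, \theta'_{j}) - r_{x''_{i}}(\theta_{j}, \theta'_{j}),
  \qquad S = \sum_{i\leq k}\sum_{j\leq N}h_{ij},
  \qquad V = \sum_{i\leq k}\sum_{j\leq N}h_{ij}^{2}.
\]

We first show that \(S\) is often large. Each \(|h_{ij}|\) is at least \(s\) with
probability at least \(1/2\). With probability at least \(1/3\), this holds for at
least a quarter of the entries, and then \(V\geq kNs^{2}/4\geq 32\). Exchanging
\(x'_{i}\) with \(x''_{i}\), or \(\theta_{j}\) with \(\theta'_{j}\), preserves the joint
distribution and changes the sign of one row or column of \((h_{ij})\). So \(S\) has
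the distribution of \(\sum_{i, j}\sigma_{i}\sigma'_{j}h_{ij}\), where the \(\sigma_{i}\)
and \(\sigma'_{j}\) are independent uniform signs. Given \((h_{ij})\), this sum has
second moment \(V\), and fourth moment at most \(9V^{2}\) by two applications of
Khintchine's inequality. By the Paley--Zygmund inequality, its square is at least
\(V/4\) with probability at least \(1/16\). As \(\sqrt{8} > 4\ln 2\),
\[
  P(|S| > 4\ln 2)\geq\frac{1}{48}.
\]

Now let \(\Pi\), \(\Pi'\) and \(\Pi''\) be the \(N\)-fold products of the three
posteriors. The normalising constants cancel, so \(S\) is a signed sum of four terms,
namely \(\ln\frac{\dx\Pi'}{\dx\Pi}\) and \(\ln\frac{\dx\Pi''}{\dx\Pi}\) evaluated at
\((\theta_{j})\) and at \((\theta'_{j})\). If \(|S| > 4\ln 2\), one of these exceeds
\(\ln 2\) in absolute value. We have
\(\Pi(\frac{\dx\Pi'}{\dx\Pi} < \frac{1}{2})\leq 2\TV(\Pi, \Pi')\) and
\(\Pi(\frac{\dx\Pi'}{\dx\Pi} > 2)\leq\TV(\Pi, \Pi')\), and likewise for \(\Pi''\). By
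the accuracy of \(\calm\) and Lemma~\ref{resample_lemma},
\[
  \frac{1}{48}\leq 12\,\E\TV(\Pi, \Pi')
  \leq 24\left(\frac{1}{2400} + \sqrt{k(\epsilon^{2} + 4\delta)}\right).
\]
Hence \(k(\epsilon^{2} + 4\delta)\geq 2400^{-2}\), and the claim follows from
\(k\leq 129/\min\{1, Ns^{2}\}\). \qed

\end{document}
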